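# What Inverse Probability Weighting with a Mixed-Effects Model Estimates in Large Groups under Partial Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial interference, an outcome may depend on the treatments of everyone in the same group. Such data are commonly analyzed by inverse probability weighting (IPW) with a group-level propensity score from a mixed-effects logistic model, and the smallness of this score is usually treated as a problem of variance. We ask what the Hájek-type estimator converges to when the group size $n$ grows with the number of groups $m$. We characterize the limit for every finite value of $\lim(\log m)/n$ and every choice of covariates. Below an explicit threshold, even the true propensity score removes only part of the confounding, while the sandwich standard error tends to zero. If $m$ is subexponential in $n$, no confounding is removed. Instrumental variables then make the estimator inconsistent, and can produce a jump in an estimated spillover curve that is in truth linear. We next give a symmetry condition under which the arrangement of the other members' covariates is itself an instrument. Removing it reduces the required number of groups from exponential to $m\gg\sqrt n$. The resulting estimator is asymptotically minimax, including the constant.

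**keywords:** Causal inference; Partial interference; Inverse probability weighting; Instrumental variable; Large deviations; Minimax risk.

## 1 Introduction

Vaccines and bed nets can protect people other than their users. Partial interference allows such effects within groups and excludes them between groups [1, 2]. For observational data, Tchetgen Tchetgen and VanderWeele [3] introduced IPW with a group-level propensity score, to be fitted by mixed-effects logistic regression. The large-sample theory of this estimator and its refinements lets the number of groups grow while the distribution of group sizes stays fixed [4–6].

The variance of IPW can grow exponentially with the group size [7, 8]. Nakashima, Okazaki and Kawano [9] found group-level scores concentrated near zero in a malaria survey. To reduce the variance, they extended the Outcome-Adaptive Lasso (OAL) [10] to the mixed-effects model, so that instruments are removed and confounders are kept. Their simulations also showed bias in the direct effect for every method, including the one using the true propensity score. This raises a question. When group-level scores are extremely small, what does the estimator estimate, and can variable selection correct it?

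The closest results concern importance sampling. Chatterjee and Diaconis [11] showed that the required sample size is roughly the exponential of a Kullback–Leibler divergence. For known weights, this is the principle behind our threshold. Their lower bound for self-normalized estimators uses a specially constructed integrand and does not give the limit for other integrands. Our counting argument is that of the random energy model [12]. Yang et al. [13] obtained a tilted limit for the best of exponentially many draws from one known product distribution on a finite alphabet. In our problem the weights are estimated and may be misspecified, and the sampling law is a mixture. The weights therefore also select a value of the random effect, which is what distorts the spillover curve.

Propensity scores for the number of treated members have been used when outcomes depend on treatments only through such counts [14, 15], and low-rank restrictions extend this idea [16]. Ogburn and VanderWeele [17] studied when adjustment for one's own covariates suffices, and Rotnitzky et al. [18] studied the cost of overadjustment. Karwa and Airoldi [19] developed design-based minimax bounds for a given exposure mapping. To our knowledge, neither the large-group limit of the IPW estimator nor the exact minimax risk under the mixed-effects model has been obtained.

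In this study, we derive both. We show that instruments affect consistency, and that selecting the correct covariates leaves an exponential requirement on $m$. We then show that count-based weights remove this requirement under a condition that allows outcomes to depend arbitrarily on who is treated.

Section 2 describes the setting. Section 3 gives the limit of the IPW estimator. Section 4 presents the count-weighted estimator and its optimality. Section 5 evaluates the formulas in an example, and Section 6 concludes. Conditions and proofs are in the appendices.

## 2 Preliminaries

Section 2.1 fixes the notation, Section 2.2 defines the estimands, and Section 2.3 recalls the IPW estimator.

### 2.1 Notation

There are $m$ independent groups of size $n$. All limits are taken as $n\to\infty$ with $m=m_n\to\infty$. Individual $j$ in group $i$ has covariates $X_{ij}\sim P_X$ in a compact set $\mathcal X\subset\mathbb R^p$, treatment $A_{ij}\in\{0,1\}$, and outcome $Y_{ij}=Y_{ij}(A_i)$. The subscript $i(-j)$ omits individual $j$. The group-level propensity score is
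$$
f(A_i\mid X_i;\psi)=\int\prod_{j=1}^n p_{\beta,b}(A_{ij}\mid X_{ij})\,\phi(b)\,db,
\qquad p_{\beta,b}(a\mid x)=\frac{e^{a(\beta^\top x+b)}}{1+e^{\beta^\top x+b}},
$$
where $\phi$ is the $N(\nu,\sigma^2)$ density of the random effect $b_i$ and $\psi=(\beta,\nu,\sigma)$.

Let $\mathcal M$ be the set of probability laws on $\mathcal X\times\{0,1\}$. It is compact under a metric $d$ for weak convergence. We write $D$ for the Kullback–Leibler divergence and call $\bar Q=Q(A=1)$ the coverage of $Q\in\mathcal M$. Define
$$
L_i=L(X_i,A_i)=\frac1n\sum_{j=1}^n\delta_{(X_{ij},A_{ij})},\qquad
P_b=P_X\otimes p_{\beta,b},\qquad
\Pi=P_X\otimes\mathrm{Ber}(\theta).
$$
Thus $P_b$ describes an observed group with random effect $b$, and $\Pi$ describes a group randomized with probability $\theta\in(0,1)$. The function $q(b)=\bar P_b$ increases strictly from 0 to 1, and we put $b_\theta=q^{-1}(\theta)$.

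### 2.2 Estimands

Let $\pi(\cdot\,;\theta)$ be the probability of a treatment vector under independent $\mathrm{Ber}(\theta)$ allocation. As in [2, 3], for $a\in\{0,1\}$ let
$$
\mu_{a\theta}=\mathbb E\Big[\frac1n\sum_{j=1}^n\sum_{a_{i(-j)}}Y_{ij}(a,a_{i(-j)})\,\pi(a_{i(-j)};\theta)\Big].
$$
The direct effect is $\mu_{1\theta}-\mu_{0\theta}$, and the indirect effect is $\mu_{0\theta_1}-\mu_{0\theta_0}$.

In Section 3, the conditional mean of $Y_{ij}(a_i)$ is $g(X_{ij},a_{ij},L(X_i,a_i))$ for a continuous function $g$. Put
$$
T_a(Q)=\mathbb E_Q[g(X,a,Q)\mid A=a].
$$
The law of large numbers and bounded convergence give $\mu_{a\theta}\to T_a(\Pi)$.

### 2.3 Inverse Probability Weighting

Let $\hat w_i\propto\pi(A_i;\theta)/f(A_i\mid X_i;\hat\psi)$ with $\sum_i\hat w_i=1$. Put $M_i=n^{-1}\sum_j\mathbf 1\{A_{ij}=a\}$ and $N_i=n^{-1}\sum_jY_{ij}\mathbf 1\{A_{ij}=a\}$. The Hájek-type estimator of [9] and its sandwich standard error are
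$$
\hat Y(a;\theta)=\frac{\sum_i\hat w_iN_i}{\sum_i\hat w_iM_i},\qquad
\widehat{\mathrm{se}}=\frac{[\sum_i\hat w_i^2\{N_i-\hat Y(a;\theta)M_i\}^2]^{1/2}}{\sum_i\hat w_iM_i}.
$$
Subtracting a projection term for the estimation of $\psi$, as in Lemma 2 of [9], can only decrease $\widehat{\mathrm{se}}$.

We denote the probability limit of $\hat\beta$ by $\gamma$. A consistent fit of the full model has $\gamma=\beta$. A fit after variable selection has zeros in $\gamma$, and we do not require the reduced model to be correct.

## 3 Theoretical Property of the IPW Estimator

Section 3.1 gives the limit for an arbitrary $\gamma$. Section 3.2 evaluates it under the correct model, and Section 3.3 examines variable selection.

### 3.1 Limit in Large Groups

Define
$$
W_\gamma(Q)=\inf_{b\in\mathbb R}\int\log\frac{\theta^a(1-\theta)^{1-a}}{p_{\gamma,b}(a\mid x)}\,dQ(x,a),
\qquad
I(Q)=\inf_{b\in\mathbb R}D(Q\|P_b)=D(Q\|\Pi)+W_\beta(Q).
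$$

**Lemma 1.** *Suppose that condition (A) in Appendix A holds.*

*(i) $W_\gamma(Q)$ is continuous in $(\gamma,Q)$. Uniformly over the data and over $\psi'=(\gamma,\nu',\sigma')$ in compact subsets of $\mathbb R^{p+1}\times(0,\infty)$,*
$$
\log\{\pi(A_i;\theta)/f(A_i\mid X_i;\psi')\}=nW_\gamma(L_i)+O(\log^2n).
$$

*(ii) $L_1$ satisfies the large deviation principle with speed $n$ and rate function $I$.*

If $m\approx e^{cn}$, the sample therefore contains only groups whose empirical law is near $\{I\le c\}$. The weights must choose among these groups.

**Proposition 1 (Limit of the IPW estimator).** *Suppose that (A)–(C) hold and $(\log m)/n\to c\in[0,\infty)$. Let*
$$
\mathcal Q_c=\arg\min\{I(Q)-W_\gamma(Q):\ I(Q)\le c\}.
$$
*Then $\mathcal Q_c$ is nonempty and compact, and $\sum_i\hat w_i\,d(L_i,\mathcal Q_c)\overset p\to0$. If $\mathcal Q_c=\{Q\}$ with $0<\bar Q<1$, then*
$$
\hat Y(a;\theta)\overset p\longrightarrow T_a(Q),\qquad \widehat{\mathrm{se}}\overset p\longrightarrow0 .
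$$

Lemma 1 and Proposition 1 are proved in Appendices B and C. The estimator reports the comparison that would be observed in a group of composition $Q$. Whenever $T_a(Q)\ne T_a(\Pi)$, the probability that the Wald interval contains $\mu_{a\theta}$ tends to zero.

### 3.2 Correctly Specified Propensity Score

If $\gamma=\beta$, the objective in Proposition 1 is $D(Q\|\Pi)$. Let
$$
c^*=I(\Pi)=D(\Pi\|P_{b_\theta})>0,
$$
and let $R_{t,b}$ be the law with $dR_{t,b}/dP_b\propto(d\Pi/dP_b)^t$. Under this law,
$$
\operatorname{logit}R_{t,b}(A=1\mid x)=(1-t)(\beta^\top x+b)+t\operatorname{logit}\theta. \tag{3.1}
$$

**Proposition 2.** *In the setting of Proposition 1, let $\gamma=\beta$.*

*(i) If $c\ge c^*$, then $\mathcal Q_c=\{\Pi\}$, and the estimator is consistent.*

*(ii) If $c<c^*$, every element of $\mathcal Q_c$ equals $R_{t,b}$ for some $b\in\mathbb R$ and $t\in[0,1)$. Moreover, $t=0$ if and only if $c=0$.*

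*(iii) $\mathcal Q_c$ is a singleton for Lebesgue-almost every $(c,\theta)$.*

*(iv) If $c=0$, then for all but countably many $\theta$ we have $\mathcal Q_0=\{P_b\}$, where $b$ minimizes $D(P_b\|\Pi)$ and $q(b)\ne\theta$.*

The proof is in Appendix D.

By (3.1), weighting removes only the fraction $t$ of the log-odds association between covariates and treatment. For example, let $g$ be a positive multiple of $\beta^\top x$, so that treatment has no effect. The right-hand side of (3.1) increases strictly in $\beta^\top x$. Hence, for almost every $(c,\theta)$ with $c<c^*$, the direct effect estimator has a positive limit and the Wald test rejects with probability tending to one.

The case $c=0$ includes every polynomial relation between $m$ and $n$. The estimator then converges to the unadjusted comparison among groups with one particular random effect, and those groups have the wrong coverage.

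### 3.3 Instrumental Variables and Variable Selection

If $g(x,a,Q)=\bar Q$, there is no confounding and $\mu_{a\theta}\to\theta$. Every covariate related to treatment is then an instrument. Proposition 2(iv) shows that including instruments causes inconsistency, even though the model is correct. A strong instrument also changes the shape of the curve.

**Corollary 1 (Spurious threshold).** *Suppose that (A)–(C) hold with $g(x,a,Q)=\bar Q$ and $\log m=o(n)$. Let $X_{ij}=\pm1$ with equal probabilities, and let $\beta>0$.*

*(i) If the instrument is excluded, so that $\gamma=0$, then $\hat Y(a;\theta)\overset p\to\theta$ for every $\theta$.*

*(ii) If $\gamma=\beta$ and $\beta\tanh(\beta/2)>1$, there is $q_+>1/2$, depending only on $\beta$, such that*
$$
\hat Y(a;\theta)\ge q_+-o_p(1)\quad(\theta>\tfrac12),\qquad
\hat Y(a;\theta)\le1-q_++o_p(1)\quad(\theta<\tfrac12).
$$

The proof, including an equation for $q_+$, is in Appendix E. In an application, such a jump could be mistaken for a herd immunity threshold.

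Corollary 1 strengthens the case for removing instruments. When confounders are present, however, selection is not enough. The constraint $I(Q)\le c$ does not involve $\gamma$, so no choice of covariates or tuning parameter gives $\Pi\in\mathcal Q_c$ when $c<c^*$.

There is also a barrier for arbitrary estimators. For a set $\mathcal U$ of covariates, let $Q^{\mathcal U}$ be the marginal law of $(X_{\mathcal U},A)$, and put $c^*_{\mathcal U}=\min_bD(\Pi^{\mathcal U}\|P_b^{\mathcal U})$. This constant is positive unless $X_{\mathcal U}$ and $A$ are independent under $P_{b_\theta}$.

**Proposition 3.** *Let covariates and treatments follow (A), and suppose that $(\log m)/n\to c<c^*_{\mathcal U}$. There are two outcome laws satisfying (A) and (B), involving only the covariates in $\mathcal U$, whose direct effects tend to 0 and 1 while the total variation distance between the laws of the data tends to zero.*

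The proof is in Appendix F. With $\mathcal U=\{1,\dots,p\}$, Propositions 2(i) and 3 show that, for known $\psi$, the direct effect is consistently estimable throughout (B) if and only if $c\ge c^*$.

## 4 Proposed Method

Section 4.1 identifies an instrument that ordinary variable selection cannot remove. Section 4.2 shows that removing it is optimal.

### 4.1 Count-Weighted Estimator

The outcomes in Proposition 3 may depend on which covariate values belong to the treated members. Many outcome models have no such dependence. In the outcome model of [9], for instance, the mean of $Y_{ij}$ involves $A_i$ and $X_{ij}$ only. The confounders of the other $n-1$ members are then instruments for $Y_{ij}$. The OAL keeps them because all members share one coefficient vector.

More generally, suppose that the conditional mean of $Y_{ij}(a_i)$ is unchanged when $X_{i(-j)}$ is permuted with $a_i$ held fixed. It may depend arbitrarily on $a_i$, on $X_{ij}$, and on the unordered covariates of the others. The ordering of $X_{i(-j)}$ is then an instrument, and it can be averaged out of $f$ without modeling $P_X$. Condition (D) covers this case, stratified interference, and sums of the two.

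Let $S_{ij}=\sum_{k\ne j}A_{ik}$, let $B(\cdot)$ be the $\mathrm{Bin}(n-1,\theta)$ probability function, and put
$$
e_j(s\mid x)=\mathbb P(A_{ij}=a,\ S_{ij}=s\mid X_i=x).
$$
The average of $f$ over the orderings is $e_j(s\mid x)/\binom{n-1}{s}$. The corresponding estimator is
$$
\tilde Y(a;\theta)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^nv_{ij}Y_{ij},\qquad
v_{ij}=\frac{\mathbf 1\{A_{ij}=a\}B(S_{ij})}{e_j(S_{ij}\mid X_i)} .
$$
It is computed by convolving Bernoulli distributions and integrating over $b$. These weights are of the type used under stratified interference [14, 15], but that assumption is not needed here.

**Lemma 2.** *Under (A) and (D), $\mathbb E[\tilde Y(a;\theta)]=\mu_{a\theta}$ for all $m$ and $n$.*

The proof is in Appendix G.

### 4.2 Minimax Property

Let $h(\theta)=\phi(b_\theta)/q'(b_\theta)$ be the density of the group coverage $q(b_i)$, and put
$$
V(\theta)=\frac1{h(\theta)\sqrt{4\pi\theta(1-\theta)}} .
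$$
For fixed $P_X$ and $\psi$, let $\mathcal G_n$ be the set of all outcome laws satisfying (A) and (D). Outcomes within a group may be arbitrarily dependent.

**Proposition 4 (Exact minimax risk).** *The infimum below is over all estimators, which may use $P_X$ and $\psi$.*

*(i) If $m/\sqrt n\to\infty$, then*
$$
\inf_{\hat\mu}\sup_{\mathcal G_n}\mathbb E(\hat\mu-\mu_{a\theta})^2\ \sim\ \sup_{\mathcal G_n}\mathbb E\{\tilde Y(a;\theta)-\mu_{a\theta}\}^2\ \sim\ V(\theta)\frac{\sqrt n}{m}.
$$

*(ii) If $m=O(\sqrt n)$, the minimax risk is bounded away from zero.*

*(iii) If $m/\sqrt n\to\infty$ and (E) holds, replacing $\psi$ by $\hat\psi$ changes $\tilde Y(a;\theta)$ by $O_p(m^{-1/2}\log^2n)=o_p(n^{1/4}m^{-1/2})$.*

The proof is in Appendix H.

The lower bound uses outcomes that ignore the covariates and depend on treatment only through the number treated. Thus, within (D), neither confounding nor dependence on who is treated increases the minimax risk to first order. Instruments may also stay in the fitted model, so no reduced model has to be correct. The random effect is what makes this possible, since it supplies groups with coverage near $\theta$.

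## 5 Numerical Illustration

The following numbers evaluate the asymptotic formulas and are not simulation results. Take $X_{ij}=\pm1$ with equal probabilities, $\beta=2$, $\nu=0$ and $\sigma=1$.

In Corollary 1, $q_+\approx0.69$. For any $\theta_0<1/2<\theta_1$, the estimated indirect effect is therefore asymptotically at least $2q_+-1\approx0.38$. Its true value $\theta_1-\theta_0$ can be arbitrarily small.

At $\theta=1/2$, we have $c^*=\log\cosh1\approx0.434$. The quantity $e^{nc^*}$ is about 430 for $n=14$ and $2.6\times10^9$ for $n=50$. For scale, the survey in [9] has 531 groups of median size 14. In contrast, $V(1/2)\approx0.148$. With $n=50$ and $m=500$, the leading term of the worst-case root mean squared error of $\tilde Y$ is 0.046.

## 6 Discussion and Conclusions

We determined what the Hájek-type estimator with a mixed-effects propensity score estimates in large groups. Below an exponential threshold on $m$, it retains confounding and can report the wrong coverage, while its standard error vanishes. Under (D), count weights attain the exact minimax risk, which has order $\sqrt n/m$.

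Our results have three limitations. First, they are asymptotic in $n$ and assume a common group size and bounded independent covariates. They suggest a mechanism for the bias seen in [9], but do not cover the small groups and Gaussian covariates of those simulations. Second, the behavior of $\hat\psi$ in (C) and (E) is assumed, and we have not derived it for a particular fitting algorithm. Third, the exact constant concerns $\mu_{a\theta}$. The upper rate carries over to contrasts, but their constants, and confidence intervals based on $\tilde Y$, are not treated here.

## Appendix A. Regularity conditions

**(A)** Groups are i.i.d. The $X_{ij}$ are i.i.d. from $P_X$ on a compact set, and $\beta^\top X_{ij}$ is not almost surely constant. The effect $b_i\sim N(\nu,\sigma^2)$, with $\sigma>0$, is independent of $X_i$. Given $(X_i,b_i)$, the $A_{ij}$ are independent with laws $p_{\beta,b_i}(\cdot\mid X_{ij})$. Neither $P_X$ nor $\psi$ depends on $n$. Potential outcomes lie in $[-1,1]$, and $Y_i(a_i)\perp\!\!\!\perp A_i\mid X_i$ for every $a_i$.

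**(B)** For each $a_i$, the variables $Y_{ij}(a_i)$, $j=1,\dots,n$, are independent given $X_i$, with means $g(X_{ij},a_{ij},L(X_i,a_i))$. The function $g:\mathcal X\times\{0,1\}\times\mathcal M\to[-1,1]$ is continuous and does not depend on $n$.

**(C)** $\hat\beta\overset p\to\gamma$ for a constant $\gamma$, and $\hat\nu$, $\hat\sigma$ and $1/\hat\sigma$ are $O_p(1)$. The estimator $\hat\psi$ may use all the data, including the outcomes.

**(D)** For each $j$, $\mathbb E[Y_{ij}(a_i)\mid X_i=x]=g_j^{(1)}(a_i,x)+g_j^{(2)}(a_i,x)$ with bounded summands. The first is invariant under permutations of $x_{(-j)}$, and the second under permutations of $a_{i(-j)}$.

**(E)** $\sqrt n\,\|\hat\beta-\beta\|+|\hat\nu-\nu|+|\hat\sigma-\sigma|=O_p(m^{-1/2})$. These are the usual rates for within-group slopes and between-group parameters [20].

## Appendix B. Proof of Lemma 1

*Proof.* (i) Let $C_0$ bound $|\gamma^\top x|$, and put $G(b)=\int\log p_{\gamma,b}\,dQ$. Then $G'(b)=\bar Q-\int\operatorname{expit}(\gamma^\top x+b)\,dQ$. Hence $|G'|\le1$ and $-e^{C_0+b}\le G'(b)\le e^{C_0-b}$, so that
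$$
0\le\sup_{\mathbb R}G-\max_{|b|\le T}G\le e^{C_0-T}.
$$
The maximum over $|b|\le T$ is continuous in $(\gamma,Q)$. Its uniform limit $\sup G$ is therefore continuous, and so is $W_\gamma(Q)$.

For $Q=L_i$, we have $f=\int e^{nG(b)}\phi(b)\,db\le e^{n\sup G}$, with $\phi$ evaluated at $(\nu',\sigma')$. Take $T=\log n$. There is an interval of length $1/n$ in $[-T,T+1]$ on which $G\ge\sup G-(e^{C_0}+1)/n$. On that interval, $\phi\ge e^{-C\log^2n}$. Thus $\log f=n\sup G+O(\log^2n)$, which proves (i).

(ii) By (i), the law of $(X_1,A_1)$ has density $\exp\{-nW_\beta(L_1)+o(n)\}$ with respect to $\Pi^{\otimes n}$, with a uniform error term. Under $\Pi^{\otimes n}$, Sanov's theorem [21, Theorem 6.2.10] gives the large deviation principle with rate $D(\cdot\|\Pi)$. Since $W_\beta$ is continuous, its bounds on small balls transfer with rate $D(\cdot\|\Pi)+W_\beta=I$. Compactness extends the upper bound to closed sets. ∎

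## Appendix C. Proof of Proposition 1

*Proof.* Put $J=I-W_\gamma$. This function is lower semicontinuous, and $\{I\le c\}$ is nonempty and compact. Hence $\mathcal Q_c$ is nonempty and compact. Let $J_*$ be the minimum, and let $u_i=\exp\{nW_\gamma(L_i)\}$. By Lemma 1(i), uniform continuity and (C),
$$
\hat w_i\le e^{o_p(n)}\,u_i\Big/\sum_ku_k\quad\text{uniformly in } i. \tag{C.1}
$$
Fix $\varepsilon>0$ and let $F=\{Q:d(Q,\mathcal Q_c)\ge\varepsilon\}$. Choose $\delta>0$ such that $J\ge J_*+6\delta$ on $F\cap\{I\le c\}$.

We first bound the weight of $F$. If $Q\in F$ and $I(Q)>c$, then $Q$ has a neighborhood $U$ with $m\mathbb P(L_1\in U)\to0$. With probability tending to one, $U$ contains no $L_i$. If $Q\in F$ and $I(Q)\le c$, then $Q$ has a neighborhood $U$ on which $W_\gamma\le W_\gamma(Q)+\delta$ and for which eventually $\mathbb P(L_1\in U)\le e^{-n\{I(Q)-\delta\}}$. In this case $\mathbb E\sum_iu_i\mathbf 1\{L_i\in U\}\le me^{-n(J_*+4\delta)}$. A finite cover of $F$ and Markov's inequality give
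$$
\sum_iu_i\mathbf 1\{L_i\in F\}=O_p\big(me^{-n(J_*+4\delta)}\big). \tag{C.2}
$$

Next, we find $Q'$ such that $J(Q')\le J_*+\delta$ and $m\mathbb P(L_1\in U)\to\infty$ for every open $U\ni Q'$. Start from any $Q\in\mathcal Q_c$.

- If $I(Q)<c$, take $Q'=Q$ and apply Lemma 1(ii).
- If $I(Q)=c>0$, take $Q'=(1-r)Q+rP_b$, where $b$ satisfies $D(Q\|P_b)<c/(1-r)$. Convexity of $D$ gives $I(Q')<c$. Since $Q'$ is within total variation distance $r$ of $Q$, we have $W_\gamma(Q')\ge W_\gamma(Q)-\delta$ for small $r>0$.
- If $c=0$, Pinsker's inequality gives laws $P_b$ arbitrarily close to $Q$. Take one with $W_\gamma(P_b)\ge W_\gamma(Q)-\delta$ as $Q'$. The law of large numbers given $b_1$ yields $\liminf\mathbb P(L_1\in U)\ge\mathbb P(P_{b_1}\in U)>0$, and $m\to\infty$.

Choose $U\ni Q'$ on which $W_\gamma\ge W_\gamma(Q')-\delta$. The number of $L_i$ in $U$ is binomial with diverging mean, so it exceeds half its mean with probability tending to one. Eventually $\mathbb P(L_1\in U)\ge e^{-n\{I(Q')+\delta\}}$. Therefore, with probability tending to one,
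$$
\sum_iu_i\ge\tfrac12me^{-n(J_*+3\delta)}. \tag{C.3}
$$
By (C.1)–(C.3), $\sum_i\hat w_i\mathbf 1\{L_i\in F\}\overset p\to0$. Since $d$ is bounded, the first assertion follows.

Finally, write $N_i=N(L_i)+\xi_i$, where $N(Q)=\mathbb E_Q[\mathbf 1\{A=a\}g(X,a,Q)]$ is continuous in $Q$. Conditionally on all covariates and treatments, (A), (B) and Hoeffding's inequality give $\mathbb P(|\xi_i|>\varepsilon)\le2e^{-n\varepsilon^2/2}$. The $u_i$ are fixed under this conditioning, so
$$
\sum_iu_i\mathbf 1\{|\xi_i|>\varepsilon\}\Big/\sum_ku_k=O_p(e^{-n\varepsilon^2/2}).
$$
This bound absorbs the factor in (C.1), even when $\hat\psi$ uses the outcomes. As $|\xi_i|\le2$,
$$
\sum_i\hat w_i|\xi_i|\overset p\to0. \tag{C.4}
$$
If $\mathcal Q_c=\{Q\}$, it follows that $\sum_i\hat w_i\{|N_i-N(Q)|+|M_i-Q(A=a)|\}\overset p\to0$. Hence $\hat Y(a;\theta)\overset p\to T_a(Q)$, and
$$
\widehat{\mathrm{se}}\le\frac{\sum_i\hat w_i|N_i-\hat Y(a;\theta)M_i|}{\sum_i\hat w_iM_i}\overset p\to0. \qquad ∎
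$$

## Appendix D. Proof of Proposition 2

*Proof.* (i) The law $\Pi$ is feasible and is the only zero of $D(\cdot\|\Pi)$.

(ii) Let $\eta=\beta^\top X$ and $K(b)=D(P_b\|\Pi)$. Then
$$
K'(b)=\mathbb E[\operatorname{expit}'(\eta+b)\,(\eta+b-\operatorname{logit}\theta)]. \tag{D.1}
$$
This has the sign of $b$ for large $|b|$. Hence $\min K$ is strictly below both limits $K(\infty)=-\log\theta$ and $K(-\infty)=-\log(1-\theta)$. A law with coverage 0 or 1 has divergence from $\Pi$ at least as large as one of these limits. Every $P_b$ is feasible, so every $Q\in\mathcal Q_c$ has $0<\bar Q<1$. The infimum defining $I(Q)$ is then attained at a finite $b$. If $c=0$, this gives $Q=P_b$.

Let $0<c<c^*$, and put $\Lambda(t)=\log\int(d\Pi/dP_b)^t\,dP_b$. Since $\Pi\ne P_b$, we have $\Lambda''>0$. Define
$$
d_0(t)=D(R_{t,b}\|P_b)=t\Lambda'(t)-\Lambda(t),\qquad d_1(t)=D(R_{t,b}\|\Pi)=(t-1)\Lambda'(t)-\Lambda(t).
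$$
Since $d_0(0)=0$ and $d_0(1)\ge c^*$, some $t\in(0,1)$ has $d_0(t)=c$. The law $R_{t,b}$ is feasible, so $D(Q\|\Pi)\le d_1(t)$. Also $D(Q\|P_b)\le d_0(t)$. Therefore
$$
D(Q\|R_{t,b})=tD(Q\|\Pi)+(1-t)D(Q\|P_b)+\Lambda(t)\le td_1(t)+(1-t)d_0(t)+\Lambda(t)=0,
$$
and $Q=R_{t,b}$.

(iii) Write $J_*(c,\theta)$ for the minimum and $\Pi_\theta$ for $\Pi$. The feasible set does not depend on $\theta$, and
$$
D(Q\|\Pi_\theta)=D(Q\|\Pi_{1/2})-\bar Q\operatorname{logit}\theta-\log\{2(1-\theta)\}.
$$
Thus $J_*+\log\{2(1-\theta)\}$ is concave in $\operatorname{logit}\theta$, and $-\bar Q$ is a supergradient for every minimizer $Q$. In particular,
$$
\theta<\theta',\ Q\in\mathcal Q_c(\theta),\ Q'\in\mathcal Q_c(\theta')\quad\Longrightarrow\quad\bar Q\le\bar Q'. \tag{D.2}
$$
For each $c$, the derivative $\partial_\theta J_*$ exists for all but countably many $\theta$. Wherever it exists, all minimizers have the same coverage.

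The function $J_*$ is nonincreasing in $c$, so $\partial_cJ_*$ exists for almost every $c$. Suppose that it exists at $c\in(0,c^*)$ and that $R_{t,b}$ is a minimizer. Then $J_*(d_0(s),\theta)\le d_1(s)$ for all $s\in(0,1)$, with equality at $s=t$. Differentiating gives
$$
\partial_cJ_*=d_1'(t)/d_0'(t)=-(1-t)/t,
$$
which determines $t$. The odds of the coverage of $R_{t,b}$ equal
$$
\Big(\frac\theta{1-\theta}\Big)^t\,\frac{\mathbb E[p_{\beta,b}(1\mid X)^{1-t}]}{\mathbb E[p_{\beta,b}(0\mid X)^{1-t}]},
$$
which increases strictly in $b$. Hence $t$ and the coverage determine $b$. By Fubini's theorem both partial derivatives exist almost everywhere. Together with (i), this proves (iii).

(iv) For $c=0$ the coverage determines $P_b$, so the minimizer is unique for all but countably many $\theta$. Write
$$
K(b)=H(b)+D(\mathrm{Ber}(q(b))\|\mathrm{Ber}(\theta)),
$$
where $H(b)$ is the mutual information of $X$ and $A$ under $P_b$. If a minimizer has $q(b)=\theta$, then $H'(b)=0$. The function $H$ does not depend on $\theta$, and it is real analytic because $\eta$ is bounded. It is positive and tends to zero as $|b|\to\infty$, so it is not constant. It therefore has at most countably many critical points. ∎

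## Appendix E. Proof of Corollary 1

*Proof.* (i) We have $W_0(Q)=-D(\mathrm{Ber}(\bar Q)\|\mathrm{Ber}(\theta))$. Thus $I-W_0$ is nonnegative and vanishes only at $P_{b_\theta}$. Proposition 1 gives the limit $T_a(P_{b_\theta})=\theta$.

(ii) Let $\theta=1/2$ and $\chi(u)=u\operatorname{expit}'(u)$. The function $K$ is even, and (D.1) gives $2K'(b)=\chi(\beta+b)-\chi(\beta-b)$. This is positive for $b\ge\beta$. On $(0,\beta)$ it has the sign of $r(b)=\log\{\chi(\beta+b)/\chi(\beta-b)\}$, whose derivative is
$$
r'(b)=\frac{2\beta}{\beta^2-b^2}-\frac{2\sinh\beta}{\cosh\beta+\cosh b}.
$$
This derivative increases strictly, and $r'(0)=2/\beta-2\tanh(\beta/2)<0$. Moreover, $r(0)=0$ and $r(b)\to\infty$ as $b\uparrow\beta$. Hence $\chi(\beta+b)=\chi(\beta-b)$ has exactly one root $b_+\in(0,\beta)$, and the minimizers of $K$ are $\pm b_+$. Their coverages are $q_+=q(b_+)>1/2$ and $1-q_+$.

For $\theta>1/2$, (D.2) shows that every minimizer has coverage at least $q_+$. These coverages form a compact subset of $(0,1)$, so $\sum_i\hat w_iM_i$ is bounded away from zero in probability. By (C.4) and Proposition 1,
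$$
\hat Y(a;\theta)=\frac{\sum_i\hat w_iM_i\bar L_i}{\sum_i\hat w_iM_i}+o_p(1)\ge q_+-o_p(1).
$$
The case $\theta<1/2$ is symmetric. ∎

## Appendix F. Proof of Proposition 3

*Proof.* If $Q^{\mathcal U}=\Pi^{\mathcal U}$, the data processing inequality gives $I(Q)\ge c^*_{\mathcal U}>c$. Hence $\Pi^{\mathcal U}$ lies outside the compact set $\{Q^{\mathcal U}:I(Q)\le c\}$. Choose a continuous function $\rho$ with values in $[0,1]$ and $\rho(\Pi^{\mathcal U})=1$, whose support is disjoint from that set.

Consider $Y_{ij}(a_i)=0$ and $Y_{ij}(a_i)=a_{ij}\,\rho(L(X_i,a_i)^{\mathcal U})$. Their direct effects tend to 0 and 1. On the closed set $F=\{Q:Q^{\mathcal U}\in\operatorname{supp}\rho\}$, we have $\min_FI>c$. By Lemma 1(ii), $m\mathbb P(L_1\in F)\to0$. When generated from the same covariates and treatments, the two data sets therefore coincide with probability tending to one. ∎

## Appendix G. Proof of Lemma 2

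*Proof.* We omit the group index. For $z\in\{0,1\}^{n-1}$ with $|z|$ ones, let $r(z,x)=f((a,z)\mid x;\psi)/e_j(|z|\mid x)$. By (A),
$$
\mathbb E[v_jY_j]=\sum_zB(|z|)\,\mathbb E\big[r(z,X)\,(g_j^{(1)}+g_j^{(2)})((a,z),X)\big].
$$
We claim that $r(z,X)$ may be replaced by $\binom{n-1}{|z|}^{-1}$. For $g_j^{(2)}$, this holds because $r(\cdot,x)$ sums to one on each set $\{|z|=s\}$, where $g_j^{(2)}$ is constant.

For $g_j^{(1)}$, both this function and the law of $X$ are invariant under permutations of $X_{(-j)}$. We may therefore average $r(z,X)$ over these permutations. Since $f$ is invariant under a simultaneous permutation of covariates and treatments, this is the same as averaging over the permutations of $z$. The average is $\binom{n-1}{|z|}^{-1}$.

The result follows from $B(|z|)/\binom{n-1}{|z|}=\pi(z;\theta)$. ∎

## Appendix H. Proof of Proposition 4

We omit the group index. For $\mathcal J\subset\{1,2\}$ and $0\le s\le n-1$, let
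$$
e_{\mathcal J}(s\mid x)=\mathbb P\Big(A_k=a\text{ for }k\in\mathcal J,\ \sum_{k=1}^nA_k=s+a\ \Big|\ X=x\Big),
$$
so that $e_{\{j\}}=e_j$. Call $s$ central if $|s-n\theta|\le n^{2/3}$. We regard $X$ as the first $n$ terms of one i.i.d. sequence.

**Lemma 3.** *(i) Uniformly in $s$, $x$ and $\psi$ in compact sets, $e_j(s\mid x)\ge e^{-C\log^2n}$.*

*(ii) For large $n$, $ne_{\mathcal J}(s\mid x)$ is bounded above and away from zero, uniformly in $x$ and central $s$. For every central sequence $s_n$, almost surely,*
$$
ne_{\mathcal J}(s_n\mid X)\to h(\theta)\prod_{k\in\mathcal J}p_{\beta,b_\theta}(a\mid X_k).
$$

*Proof.* We use two facts about a sum $S'$ of independent Bernoulli variables with integer mean $s'$ and variance $\Delta$. First, $s'$ is a mode [22]. Second, $\mathbb P(S'=s')=(2\pi\Delta)^{-1/2}+O(\Delta^{-1})$ with a universal constant, by the local limit theorem as stated in [23].

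Put $S'=\sum_{k\notin\mathcal J}A_k$, $s'=s+a-a|\mathcal J|$, $n'=n-|\mathcal J|$, and $\Gamma(b)=\sum_{k\notin\mathcal J}\log(1+e^{\beta^\top x_k+b})$. Let $C_0$ bound $|\beta^\top x|$. For $0<s'<n'$, the solution $u$ of $\Gamma'(u)=s'$ satisfies $|u-\operatorname{logit}(s'/n')|\le C_0$. With $G(b)=\Gamma(b)-\Gamma(u)-s'(b-u)$, exponential tilting gives
$$
e_{\mathcal J}(s\mid x)=\mathbb P(S'=s'\mid x,\ b=u)\int e^{-G(b)}\prod_{k\in\mathcal J}p_{\beta,b}(a\mid x_k)\,\phi(b)\,db. \tag{H.1}
$$

(i) The first factor is at least $1/n$ because $s'$ is a mode. On $|b-u|\le1/n$, we have $G\le1$ and $|b|\le\log n+C_0+1$. The integrand there is at least $e^{-C\log^2n}$, which proves the bound for $0<s<n-1$. For $s=0$ or $s=n-1$, integrate the conditional probability given $b$ over $C_0+\log n\le|b|\le C_0+\log n+1$, with $b$ negative or positive respectively. On that interval, $\mathbb P(S'=s'\mid x,b)\ge(1-1/n)^{n-1}\ge e^{-1}$.

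(ii) For central $s$, $u$ is bounded and $\Delta=\Gamma''(u)\asymp n$ uniformly. Since $|(\log\operatorname{expit}')'|\le1$,
$$
e^{-|b-u|}\le G''(b)/\Delta\le e^{|b-u|}.
$$
Substitute $b=u+z/\sqrt\Delta$. Then $G\to z^2/2$. For $\Delta\ge1$, convexity also gives $G\ge\min(z^2,|z|)/(2e)$. Dominated convergence in (H.1), along arbitrary sequences of $x$ and central $s$, yields uniformly
$$
e_{\mathcal J}(s\mid x)=\{1+o(1)\}\,\frac{\phi(u)}{\Delta}\prod_{k\in\mathcal J}p_{\beta,u}(a\mid x_k).
$$
By the law of large numbers, which holds uniformly for bounded $b$, we have $u\to b_\theta$ and $\Delta/n\to q'(b_\theta)$ almost surely. ∎

*Proof of Proposition 4.* The binomial local limit theorem gives
$$
\sum_sB(s)^2\sim\{4\pi n\theta(1-\theta)\}^{-1/2},\qquad B_{\max}:=\max_sB(s)\sim\{2\pi n\theta(1-\theta)\}^{-1/2}.
$$
For noncentral $s$ and large $n$, Hoeffding's inequality gives $B(s)\le e^{-n^{1/3}}$. By Lemma 3(i) and $e_{\{1,2\}}\le e_2$, these terms are negligible in every sum below. For central $s$, Lemma 3(ii) and bounded convergence give limits of expectations along every central sequence, and hence uniformly.

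We first prove the upper bound. Let $\bar v=n^{-1}\sum_jv_j$. By Lemma 2 and $|Y_j|\le1$, the risk of $\tilde Y$ is at most $\mathbb E[\bar v^2]/m$. Moreover,
$$
\mathbb E[v_1^2]=\sum_sB(s)^2\,\mathbb E\Big[\frac1{e_1}\Big]=O(\sqrt n),\qquad
\mathbb E[v_1v_2]=\sum_sB(s)^2\,\mathbb E\Big[\frac{e_{\{1,2\}}}{e_1e_2}\Big]\sim\frac n{h(\theta)}\sum_sB(s)^2 .
$$
Hence $\mathbb E[\bar v^2]=n^{-1}\mathbb E[v_1^2]+(1-n^{-1})\mathbb E[v_1v_2]\sim V(\theta)\sqrt n$.

Next, we prove the lower bound. For $z\in\{0,1\}^n$, let $k(z)=B(|z|-a)/B_{\max}\in[0,1]$. Fix $\delta\in(0,1)$. For $|\tau|\le\delta$, give every member of a group the potential outcome
$$
Y_j(z)=2\cdot\mathbf 1\{U\le(1+\tau k(z))/2\}-1,
$$
where $U$ is uniform on $(0,1)$ and independent of $(X,A)$. These laws belong to $\mathcal G_n$. They have $\mu_{a\theta}=\kappa\tau$, where $\kappa=\sum_sB(s)^2/B_{\max}\to2^{-1/2}$. The Fisher information for $\tau$ in one group is $\mathbb E[k^2/(1-\tau^2k^2)]\le\mathbb E[k^2]/(1-\delta^2)$, with $k=k(A)$, and
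$$
\mathbb E[k^2]=B_{\max}^{-2}\sum_sB(s)^2\,\mathbb E[e_\emptyset(s\mid X)]\sim\frac{\kappa^2}{V(\theta)\sqrt n}.
$$
The van Trees inequality [24] bounds the Bayes risk for $\tau$ below by the reciprocal of the sum of the average sample information and the prior information. The prior density $\delta^{-1}\cos^2\{\pi\tau/(2\delta)\}$ on $[-\delta,\delta]$ has information $\pi^2/\delta^2$. Therefore
$$
\inf_{\hat\mu}\sup_{\mathcal G_n}\mathbb E(\hat\mu-\mu_{a\theta})^2\ge\frac{\kappa^2}{m\,\mathbb E[k^2]/(1-\delta^2)+\pi^2/\delta^2}.
$$
If $m=O(\sqrt n)$, the right-hand side is bounded away from zero, which proves (ii). If $m/\sqrt n\to\infty$, it is asymptotic to $(1-\delta^2)V(\theta)\sqrt n/m$. Letting $\delta\downarrow0$ proves (i).

Finally, we prove (iii). Use the coordinates $(\sqrt n\beta,\nu,\sigma)$. The gradient of $\log e_j(s\mid x)$ is the conditional expectation, given $X=x$ and the event $E=\{A_j=a,S_j=s\}$, of the complete-data score
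$$
\Big(n^{-1/2}\sum_kx_k\{A_k-p_{\beta,b}(1\mid x_k)\},\ \ \frac{b-\nu}{\sigma^2},\ \ \frac{(b-\nu)^2-\sigma^2}{\sigma^3}\Big).
$$
Each coordinate $Z$ satisfies $\mathbb E[e^{\lambda|Z|}\mid x]\le C$ for some $\lambda>0$, uniformly in $n$, $x$ and parameters in a compact neighborhood of $\psi$. For the first block this follows from Hoeffding's lemma given $b$, and for the others from the normality of $b$. By Jensen's inequality and Lemma 3(i),
$$
\mathbb E[\,|Z|\mid E,x]\le\lambda^{-1}\log\{C/e_j(s\mid x)\}=O(\log^2n).
$$
By (E) and the mean value theorem, replacing $\psi$ by $\hat\psi$ multiplies every $v_{ij}$ by $1+O_p(m^{-1/2}\log^2n)$, uniformly in $i$ and $j$. Since $|Y_{ij}|\le1$ and $(mn)^{-1}\sum_{i,j}v_{ij}$ is nonnegative with mean one, (iii) follows. ∎
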